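# Approximation Bounds at Every Level of a Relaxation Hierarchy for Quadratic Optimization with Concave Homogeneous Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo, Sidiropoulos, Tseng and Zhang showed that the semidefinite relaxation of norm minimization under $m$ concave homogeneous quadratic constraints has worst-case ratio $\Theta(m^2)$ over the reals and $\Theta(m)$ over the complex numbers. We determine how fast this ratio falls along the sum-of-squares hierarchy. The hierarchy is applied to a formulation in which the norm bound is a constraint and binary variables select a half-space for each quadratic constraint. If the constraints have bounded rank, then for every $1\le k\le m$ the worst-case ratio at level $k$ is $\Theta((m/k)^2)$ in the real case and $\Theta(m/k)$ in the complex case. The constants do not depend on the dimension or on the conditioning of the data. For arbitrary rank, the same orders hold up to a factor $O(\ln^4(2m))$. The upper bounds follow from a local-to-global theorem: any consistent family of convex restrictions, each involving at most $k$ constraints, yields one vector that satisfies all $m$ constraints with the stated loss.

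## 1 Introduction

The subject of this paper is the nonconvex quadratic program (QP)

$$
v_{\rm qp}:=\min\left\{\|z\|^2 \;:\; \|B_iz\|^2\ge 1,\ i=1,\dots,m,\ \ z\in\mathbb F^n\right\}. \tag{1}
$$

Here $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and each $B_i$ is a nonzero $r_i\times n$ matrix over $\mathbb F$. We write

$$
H_i:=B_i^HB_i,\qquad r:=\max_i r_i,\qquad \beta:=\dim_{\mathbb R}\mathbb F\in\{1,2\}.
$$

One may always take $r_i=\operatorname{rank}H_i$. Vector norms are Euclidean and matrix norms are spectral.

In multicast beamforming [17], $z$ holds the weights of $n$ transmit antennas, $B_i$ is the channel to a receiver with $r_i$ antennas, and $v_{\rm qp}$ is the least power that serves all receivers. For $\mathbb F=\mathbb R$ and $r=1$, problem (1) is also the furthest hyperplane problem of [9].

Luo, Sidiropoulos, Tseng and Zhang [12] proved that (1) is NP-hard. They analyzed its semidefinite programming (SDP) relaxation

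$$
v_{\rm sdp}:=\min\{\operatorname{Tr}Z:\ \operatorname{Tr}(H_iZ)\ge1\ \ \forall i,\ \ Z\succeq0\}
$$

and found that the worst-case value of $v_{\rm qp}/v_{\rm sdp}$ is $\Theta(m^{2/\beta})$. This order is attained already for $n=2$ and $r=1$. They also studied the convex QP obtained by replacing each constraint with a half-space, and bounded its loss under an assumption on the phases of the data.

Their work leaves open how much of the loss can be removed by a stronger relaxation. We answer this question for the sum-of-squares (SOS) hierarchy [10, 15], applied to (1) together with binary variables that select the half-spaces. Let $v_k^{\rm sos}$ be the value at level $k$, as defined in Section 2. For each fixed $r$, we prove that

$$
\sup\ \frac{v_{\rm qp}}{v_k^{\rm sos}}=\Theta\!\left(\Big(\frac mk\Big)^{2/\beta}\right)\qquad\text{for all }1\le k\le m, \tag{2}
$$

where the supremum is over all dimensions $n$ and all instances with $m$ constraints of rank at most $r$ (Theorems 1 and 3). Without a bound on $r$, the upper estimate holds with an extra factor $O(\ln^4(2m))$ (Theorem 2).

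Our upper bounds use very little of the SOS hierarchy. They need only a family of convex restrictions, each on at most $k$ constraints, that is closed under dropping a constraint and can be extended to any further constraint. Thus, for bounded rank, an elementary consistency test on small convex QPs has the same worst-case order as SOS at every level.

The proof uses an ellipsoidal norm to split the constraints into two groups. Those in the first group lie close to a subspace of dimension $O(k)$, and consistency gives one vector that satisfies all of them with constant loss. Those in the second group can be repaired by short moves. A potential function shows that all the repairs can be made together while the first group stays satisfied.

To our knowledge, the worst-case ratio for (1) had not been determined beyond the basic SDP. The analysis of [12] has been extended to indefinite constraints [8] and to solutions of higher rank [18], in both cases for the basic SDP. Higher levels have been analyzed for other problems on the sphere [4, 5, 19]. For $k=r=1$, Theorem 1 gives, up to constants, the bounds for central planks that follow from the theorems of Bang [3] and Ball [2]. It can therefore be read as a plank theorem of order $k$.

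Several tools are borrowed. Our potentials are truncated forms of those behind Bang's lemma and Ortega-Moreno's proof [14] of Ball's theorem. The ellipsoidal norm is a regularized version of the positions of Lewis [11] and Forster [6]. The notion of consistency comes from constraint satisfaction; see [1]. The lower bound combines two-dimensional coverings like those of [12] with the parity systems of Grigoriev [7] and Schoenebeck [16].

## 2 Two hierarchies of relaxations

For each $i$, fix a finite set $\mathcal U_i$ of unit vectors in $\mathbb F^{r_i}$ such that

$$
\max_{u\in\mathcal U_i}\operatorname{Re}(u^Hy)\ge\tfrac12\|y\|\qquad\forall\,y\in\mathbb F^{r_i}. \tag{3}
$$

If $r_i=1$, we can take $\{\pm1\}$ in the real case and $\{\pm1,\pm\mathbf i\}$ in the complex case. The latter are the four directions used in [12, Section 4]. In general, any 1-net of the unit sphere will do, and there is one with at most $3^{\beta r_i}$ points. In beamforming terms, $\mathcal U_i$ is a codebook of combiners for receiver $i$. Our results hold for every choice satisfying (3).

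### 2.1 The SOS hierarchy

Given $v>0$, consider the following system in the real coordinates of $z$ and in real selector variables $\chi_{iu}$, where $1\le i\le m$ and $u\in\mathcal U_i$:

$$
\begin{gathered}
\chi_{iu}^2-\chi_{iu}=0,\qquad \sum_{u\in\mathcal U_i}\chi_{iu}-1=0,\\
\chi_{iu}\big(\operatorname{Re}(u^HB_iz)-\tfrac12\big)\ge0,\qquad \|B_iz\|^2-1\ge0,\qquad v-\|z\|^2\ge0 .
\end{gathered} \tag{4}
$$

By (3), this system is solvable exactly when $v\ge v_{\rm qp}$.

A *level-$k$ solution* of (4) is a linear functional $L$ on real polynomials of degree at most $2k+2$ with the following properties:

- $L(1)=1$, and $L(p^2)\ge0$ whenever $\deg p\le k+1$;
- $L(p^2g)\ge0$ for each inequality $g\ge0$ of (4), whenever $\deg p\le k$;
- $L(pe)=0$ for each equation $e=0$ of (4), whenever $\deg(pe)\le 2k+2$.

These conditions form an SDP, namely the moment relaxation of order $k+1$ in the numbering of [10]. Let $v_k^{\rm sos}$ be the infimum of those $v$ for which a level-$k$ solution exists. The matrix $L(zz^H)$ is feasible for the basic SDP, and evaluation at a solution of (4) is a level-$k$ solution. Hence $v_{\rm sdp}\le v_k^{\rm sos}\le v_{\rm qp}$.

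### 2.2 Consistent convex restrictions

A *selection* $\sigma$ consists of a set $S\subseteq\{1,\dots,m\}$, called its domain, and a vector $\sigma(i)\in\mathcal U_i$ for each $i\in S$. Its size is $|S|$. Its *cost* is the value of the convex QP

$$
\min\left\{\|z\|^2:\ \operatorname{Re}(\sigma(i)^HB_iz)\ge\tfrac12\ \ \forall\,i\in S\right\},
$$

taken to be $+\infty$ if this QP is infeasible. A nonempty family $\mathcal F$ of selections of size at most $k$ is *$k$-consistent* if it has two properties:

1. Every restriction of a member of $\mathcal F$ to a smaller domain is in $\mathcal F$.
2. Every member of size less than $k$ can be extended within $\mathcal F$ to any one further index.

Let $v_k^{\rm loc}$ be the least $v$ for which some $k$-consistent family has all costs at most $v$. This number is positive for $k\ge1$.

To test a value $v$, list the selections of size at most $k$ and cost at most $v$, and repeatedly delete any that violate property 1 or 2. Then $v\ge v_k^{\rm loc}$ exactly when some selection survives. For fixed $k$ and codebooks of bounded size, this requires only polynomially many convex QPs.

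**Lemma 1.** *For every $k\ge1$, we have $v_k^{\rm loc}\le v_k^{\rm sos}$.*

**Proof.** Let $L$ be a level-$k$ solution of (4). For a selection $\sigma$ with domain $S$ of size at most $k$, put $\chi_\sigma:=\prod_{i\in S}\chi_{i\sigma(i)}$. The equations of (4) give $L(\chi_\sigma q)=L(\chi_\sigma^2q)$ whenever $\deg q\le2$. In particular, $L(\chi_\sigma)\ge0$. If $|S|<k$ and $i\notin S$, they also give

$$
L(\chi_\sigma)=\sum_{u\in\mathcal U_i}L(\chi_\sigma\chi_{iu}).
$$

So the selections with $L(\chi_\sigma)>0$ form a $k$-consistent family.

For such a selection, let $z_\sigma:=L(\chi_\sigma z)/L(\chi_\sigma)$. Using the multiplier $\chi_\sigma^2$ on the half-space inequalities gives $\operatorname{Re}(\sigma(i)^HB_iz_\sigma)\ge\frac12$ for $i\in S$. The inequalities $L(\chi_\sigma^2\|z-z_\sigma\|^2)\ge0$ and $L(\chi_\sigma^2(v-\|z\|^2))\ge0$ give $\|z_\sigma\|^2\le v$. Thus $\sigma$ has cost at most $v$. ∎

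## 3 Performance analysis of the hierarchies

In view of Lemma 1, it is enough to compare $v_{\rm qp}$ with $v:=v_k^{\rm loc}$. Fix a $k$-consistent family $\mathcal F$ with costs at most $v$.

Given a parameter $\kappa>0$, multiply every $B_i$ by $2\sqrt{v/\kappa}$. Throughout this section, $B_i$ and $H_i$ denote the rescaled matrices, while $v_{\rm qp}$ and $v_k^{\rm loc}$ refer to the original instance. Each $\sigma\in\mathcal F$, with domain $S$, then has a vector $z_\sigma$ with

$$
\|z_\sigma\|^2\le\kappa,\qquad \operatorname{Re}(\sigma(i)^HB_iz_\sigma)\ge1\quad\forall\,i\in S. \tag{5}
$$

Undoing the scaling shows that, for any $z$ and any $K,\theta>0$,

$$
\|z\|^2\le K\kappa\ \text{ and }\ \min_i\|B_iz\|\ge\theta\quad\Longrightarrow\quad v_{\rm qp}\le\frac{4K}{\theta^2}\,v_k^{\rm loc}. \tag{6}
$$

For a Hermitian matrix $A\succeq I$, define

$$
\|w\|_A^2:=w^HAw,\qquad s_i:=\|B_iA^{-1/2}\|,\qquad d(A):=\operatorname{Tr}(I-A^{-1}).
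$$

The number $s_i$ is the largest change in $B_iz$ that a move of unit $A$-norm can produce. The number $d(A)$ measures in how many directions $A$ differs appreciably from $I$. Both upper bounds come from the following procedure.

1. Choose a suitable $A$ with $d(A)$ at most a small multiple of $k$.
2. Use $\mathcal F$ to find a vector $z_0$ that serves all constraints with small $s_i$.
3. Add a correction $w$ that serves the others.

### 3.1 The constraints with small $s_i$

Step 2 is the only place where consistency is used. The proof below merges two familiar support bounds: Carathéodory's bound in a subspace of low dimension, and the margin bound for linear classifiers in its orthogonal complement.

**Lemma 2.** *Let $A\succeq I$ and $\delta>0$ satisfy*

$$
32\delta^2\kappa+6\,d(A)<k. \tag{7}
$$

*Then there is a $z_0$ with $\|z_0\|^2\le4\kappa$ such that $\|B_iz_0\|\ge\frac12$ for every $i$ with $s_i\le\delta$.*

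**Proof.** Let $P:=\{i:s_i\le\delta\}$. Let $V$ be the span of the eigenvectors of $A$ with eigenvalue greater than 2, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Each of these eigenvalues contributes more than $\frac12$ to $d(A)$, so $\dim_{\mathbb R}V\le4d(A)$. Since $\Pi\preceq2A^{-1}$, we also have

$$
\|\Pi B_i^Hu\|^2\le2\delta^2\qquad\text{for } i\in P,\ \|u\|=1. \tag{8}
$$

Define $g$ on $[0,\infty)$ by $g(0)=0$ and

$$
g'(\lambda)=\min\{1,\ \tfrac12+8\delta^2\lambda\}.
$$

Then $g(\lambda)\le\lambda$ and $g'\ge\frac12$. Moreover $g''=8\delta^2$ on $(0,\bar\lambda)$, where $\bar\lambda:=1/(16\delta^2)$.

For $\sigma\in\mathcal F$ with domain $S\subseteq P$, and for $\lambda\in[0,\infty)^S$, put

$$
a_i:=B_i^H\sigma(i),\qquad z(\sigma,\lambda):=\sum_{i\in S}\lambda_ia_i,\qquad G(\sigma,\lambda):=\sum_{i\in S}g(\lambda_i)-\tfrac12\|z(\sigma,\lambda)\|^2 .
$$

Suppose that $G(\sigma,\lambda)\ge0$, and write $z=z(\sigma,\lambda)$. By (5),

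$$
\tfrac12\|z\|^2\le\sum_{i\in S}\lambda_i\le\operatorname{Re}(z^Hz_\sigma)\le\sqrt\kappa\,\|z\|.
$$

It follows that

$$
\|z\|^2\le4\kappa,\qquad\sum_{i\in S}\lambda_i\le2\kappa. \tag{9}
$$

The empty selection has $G=0$, and there are finitely many selections. So $G$ attains its maximum over all such pairs $(\sigma,\lambda)$, and a maximizer satisfies (9). Fix a maximizer and let $z_0:=z(\sigma,\lambda)$. As $\mathcal F$ is closed under restriction, we may assume that $\lambda_i>0$ for all $i\in S$.

We claim that $|S|<k$. By (9), at most $32\delta^2\kappa$ indices have $\lambda_i\ge\bar\lambda$. Let $T$ be the set of the remaining indices in $S$. The second-order condition for a maximum gives

$$
\Big\|\sum_{i\in T}c_ia_i\Big\|^2\ge8\delta^2\|c\|^2\qquad\forall\,c\in\mathbb R^T.
$$

The vectors $c$ with $\sum_i c_ia_i\in V^\perp$ form a subspace of dimension at least $|T|-4d(A)$. On this subspace, the left side equals $\|\sum_i c_i\Pi a_i\|^2$. The latter is a positive semidefinite form on $\mathbb R^T$, with trace at most $2\delta^2|T|$ by (8). Hence

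$$
8\delta^2\big(|T|-4d(A)\big)\le2\delta^2|T|,
$$

so $|T|\le\frac{16}3d(A)$. The claim now follows from (7).

Let $i\in P$. If $i\notin S$, the claim allows us to extend $\sigma$ to $i$ within $\mathcal F$, and we set $\lambda_i=0$. The extended pair is still a maximizer. Whether or not $i$ was in $S$, the right derivative of $G$ with respect to $\lambda_i$ is therefore nonpositive. This gives

$$
\|B_iz_0\|\ge\operatorname{Re}(a_i^Hz_0)\ge g'(\lambda_i)\ge\tfrac12 . \qquad\blacksquare
$$

Taking $A$ to be a very large multiple of $I$ makes all $s_i$ arbitrarily small, while $d(A)<n$. Lemma 2 and (6) then give

$$
v_{\rm qp}\le64\,v_k^{\rm loc}\qquad\text{whenever }k>6n, \tag{10}
$$

for all $m$ and $r$. In particular, the two-dimensional examples of [12] have bounded ratio from a fixed level on.

### 3.2 Constraints of bounded rank

We need two more lemmas. The first supplies the matrix $A$.

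**Lemma 3.** *For any $\tau>0$ and $s_*>0$, there are weights $\omega_i>0$ such that, for $A:=I+\sum_i\omega_iH_i$ and every $i$,*

$$
\omega_is_i^2\le2\tau,\qquad\text{and}\qquad \omega_is_i^2\ge\tau\ \text{ or }\ s_i\le s_* .
$$

*Moreover, $d(A)\le2\tau rm$.*

**Proof.** Start with $\omega_i=\tau/\|H_i\|$, so that $\omega_is_i^2\le\tau$. As long as some $i$ has $\omega_is_i^2<\tau$ and $s_i>s_*$, double $\omega_i$.

A doubling increases $A$, so it increases none of the numbers $s_j$. Hence the inequalities $\omega_js_j^2\le2\tau$ are preserved. A weight is doubled only while it is below $\tau/s_*^2$, so the process stops. Finally,

$$
d(A)=\operatorname{Tr}\big(A^{-1}(A-I)\big)=\sum_i\omega_i\operatorname{Tr}(B_iA^{-1}B_i^H)\le r\sum_i\omega_is_i^2\le2\tau rm. \qquad\blacksquare
$$

The second lemma concerns a penalty for small values of $\|B_iz\|$. Let $\varphi(b):=0$ for $b\ge1$, and for $0\le b\le1$ let

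$$
\varphi(b):=\begin{cases}(1-b)^2,&\mathbb F=\mathbb R,\\ b^2-1-2\ln b,&\mathbb F=\mathbb C,\end{cases}
$$

with $\varphi(0)=+\infty$ in the complex case. Then $\varphi\ge0$, and $f(b):=\varphi(b)-b^2$ is decreasing. The difference between the two fields enters through the inequality

$$
f(\gamma/2)-f(\gamma)\ge\gamma^{2-\beta}\qquad(0<\gamma\le1). \tag{11}
$$

Indeed, the left side is $\gamma$ in the real case and $2\ln2$ in the complex case.

From now on, $\zeta$ denotes a random variable that is uniform on $\{\zeta\in\mathbb F:|\zeta|=1\}$.

**Lemma 4.** *For all vectors $x,y$ over $\mathbb F$ of the same dimension, the following hold.*

*(a) $\mathbb E f(\|y+\zeta x\|)\le f(\max\{\|y\|,\|x\|\})$.*

*(b) $\mathbb E\,\varphi(\|y+\zeta x/2\|)\le\varphi(\|y+x\|)+4$.*

*(c) If $\|y\|\ge2$, then $\mathbb E\,\varphi(\|y+\zeta x/2\|)\le\|x\|^2/2$.*

**Proof.** In (c), the left side vanishes if $\|x\|\le2$. So for (c) it is enough to bound the left side by 2.

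In the real case, $f$ is concave and decreasing, and $\mathbb E\|y+\zeta x\|\ge\max\{\|y\|,\|x\|\}$. Jensen's inequality gives (a). Parts (b) and (c) follow from $0\le\varphi\le1$.

In the complex case, we may assume that $x$ and $y$ are not both zero. The function $c\mapsto\ln\|y+cx\|$ is subharmonic on $\mathbb C$, and $\|y+\zeta x\|=\|x+\bar\zeta y\|$. Therefore

$$
\mathbb E\ln\|y+\zeta x\|\ge\ln\max\{\|y\|,\|x\|\}. \tag{12}
$$

Since $f(b)$ is a concave decreasing function of $\ln b$, part (a) follows.

Next, note that $2\ln_+(1/b)-1\le\varphi(b)\le2\ln_+(1/b)$, where $\ln_+:=\max\{\ln,0\}$. Put $\mu:=\max\{\|y\|,\|x\|/2\}$ and $b:=\|y+\zeta x/2\|$, so that $b\le2\mu$. By (12),

$$
\mathbb E\,\varphi(b)\le2\ln_+\frac1{2\mu}+2\,\mathbb E\ln\frac{2\mu}b\le2\ln_+\frac1{2\mu}+2\ln2 .
$$

If $\|y\|\ge2$, the right side equals $2\ln2<2$, which proves (c). In general $\|y+x\|\le3\mu$, so the right side is at most $\varphi(\|y+x\|)+1+2\ln3$. This proves (b). ∎

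**Theorem 1.** *Let $1\le k\le m$, and suppose that each $B_i$ has at most $r$ rows. Then*

$$
v_{\rm qp}\le2^{14}\Big(\frac{60\,rm}{k}\Big)^{2/\beta}v_k^{\rm loc}\le2^{14}\Big(\frac{60\,rm}{k}\Big)^{2/\beta}v_k^{\rm sos}.
$$

**Proof.** Set

$$
\kappa:=\frac k{15},\qquad\tau:=\frac\kappa{rm}\le1,\qquad\gamma:=\Big(\frac\tau4\Big)^{1/\beta},\qquad s_*:=\frac1{24\sqrt m}.
$$

Take $\omega_i$ and $A$ from Lemma 3, so that $d(A)\le2\kappa$. With $\delta=\frac14$, the left side of (7) is at most $14\kappa<k$. Lemma 2 therefore gives a $z_0$ with

$$
\|z_0\|^2\le4\kappa,\qquad\|B_iz_0\|\ge\tfrac12\quad\forall\,i\in P:=\{i:s_i\le\tfrac14\}.
$$

Define

$$
\rho_i:=\max\{s_i,\tfrac14\},\qquad b_i(w):=\frac{\|B_i(z_0+w)\|}{\rho_i},\qquad J(w):=\|w\|_A^2+\sum_{i=1}^m\omega_i\rho_i^2\,\varphi(b_i(w)).
$$

The function $J$ is lower semicontinuous and coercive. It is finite outside finitely many proper affine subspaces. So it has a minimizer $w$, and $J(w)<\infty$. We will show that (6) applies to $z:=z_0+w$.

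*The correction is short.* We compare $J(w)$ with $\mathbb EJ(\zeta w/2)$. For $i\notin P$, we use Lemma 4(b) and the bound $\omega_i\rho_i^2=\omega_is_i^2\le2\tau$. For $i\in P$, we have $b_i(0)\ge2$, so Lemma 4(c) applies. By minimality,

$$
0\le\mathbb EJ(\zeta w/2)-J(w)\le-\tfrac34\|w\|_A^2+8\tau m+\tfrac12\sum_{i\in P}\omega_i\|B_iw\|^2\le-\tfrac14\|w\|_A^2+8\tau m .
$$

Thus

$$
\|w\|^2\le\|w\|_A^2\le32\tau m\le32\kappa, \tag{13}
$$

and $\|z\|\le(2+\sqrt{32})\sqrt\kappa\le8\sqrt\kappa$.

*Every constraint is served.* We show that $\|B_iz\|\ge\gamma/8$ for each $i$.

If $s_i\le s_*$, then $i\in P$, and (13) gives $\|B_iw\|\le s_*\sqrt{32m}\le\frac14$. Hence $\|B_iz\|\ge\frac14$.

Otherwise, $\omega_is_i^2\ge\tau$. Suppose, for a contradiction, that $b_i(w)\le\gamma/2$. By the definition of $s_i$, there is a vector $x$ with

$$
\|B_ix\|=\gamma\rho_i,\qquad\|x\|_A=\gamma\rho_i/s_i .
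$$

Rewrite $J$ as

$$
J(w)=\|w\|_A^2+\sum_j\omega_j\|B_j(z_0+w)\|^2+\sum_j\omega_j\rho_j^2f(b_j(w)),
$$

and replace $w$ by $w+\zeta x$. In expectation, the two quadratic parts increase by

$$
\|x\|_A^2+\sum_j\omega_j\|B_jx\|^2\le2\|x\|_A^2 .
$$

By Lemma 4(a), no term of the last sum increases in expectation. By Lemma 4(a) and (11), its $i$th term decreases by at least $\omega_i\rho_i^2\gamma^{2-\beta}$. Minimality of $w$ now forces

$$
\omega_i\rho_i^2\gamma^{2-\beta}\le2\gamma^2\rho_i^2/s_i^2 .
$$

This says that $\omega_is_i^2\le2\gamma^\beta=\tau/2$, which is a contradiction. Hence $\|B_iz\|>\gamma\rho_i/2\ge\gamma/8$.

Applying (6) with $K=64$ and $\theta=\gamma/8$ gives $v_{\rm qp}\le2^{14}\gamma^{-2}v_k^{\rm loc}$. Since $\gamma^\beta=k/(60rm)$, this is the first inequality. The second is Lemma 1. ∎

### 3.3 Constraints of arbitrary rank

The factor $r$ in Theorem 1 arises because the whole of each $H_i$ enters $A$. We now let each constraint contribute a single direction. The constraints with small $s_i$ must then be protected in another way, and this costs a logarithmic factor.

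We use the following theorem of Marcus, Spielman and Srivastava [13]. Let $\eta_1,\dots,\eta_p$ be independent, finitely supported random vectors with $\sum_i\mathbb E\,\eta_i\eta_i^H=I$ and $\mathbb E\|\eta_i\|^2\le\tau$ for all $i$. Then $\|\sum_i\eta_i\eta_i^H\|\le(1+\sqrt\tau)^2$ with positive probability. The hypothesis $\sum_i\mathbb E\,\eta_i\eta_i^H\preceq I$ is also enough, since short deterministic vectors can be appended.

**Lemma 5.** *Let $0<\tau\le1$ and $\delta>0$. There are a matrix $A\succeq I$ with $d(A)\le\tau m$ and unit vectors $g_i\in\mathbb F^{r_i}$, one for each $i$ with $s_i>\delta$, such that the vectors $\xi_i:=A^{-1/2}B_i^Hg_i/s_i$ have norm one and*

$$
\tau\sum_{i:\,s_i>\delta}\xi_i\xi_i^H\preceq4I .
$$

**Proof.** Let $X_i$ range over the $r_i\times r_i$ positive semidefinite matrices of trace one. Let $t_i$ range over $[t_-,t_+]$, where $e^{t_+}=\tau/\delta^2$, and where $t_-<t_+$ is chosen so that $e^{t_-}\|H_i\|<\tau$ for all $i$. Put

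$$
A:=I+\sum_ie^{t_i}B_i^HX_iB_i,\qquad\Phi(X,t):=\ln\det A-\tau\sum_it_i .
$$

The function $\Phi$ is concave in $X$. By the Cauchy–Binet formula, $\det A$ is a polynomial in $e^{t_1},\dots,e^{t_m}$ with nonnegative coefficients, so $\Phi$ is convex in $t$. By the minimax theorem, $\Phi$ has a saddle point. We fix one.

Maximality in $X_i$ means that $X_i$ is supported on the top eigenspace of $B_iA^{-1}B_i^H$, whose eigenvalue is $s_i^2$. Therefore

$$
\frac{\partial\Phi}{\partial t_i}=e^{t_i}s_i^2-\tau .
$$

This derivative would be negative if $t_i=t_-$, so minimality gives $t_i>t_-$ and $e^{t_i}s_i^2\le\tau$. It follows that $d(A)=\sum_ie^{t_i}s_i^2\le\tau m$. If $s_i>\delta$, then also $t_i<t_+$, and hence $e^{t_i}s_i^2=\tau$.

For each $i$ with $s_i>\delta$, draw $g_i$ independently from an orthonormal eigenbasis of $X_i$, using the eigenvalues as probabilities. Then $\|\xi_i\|=1$, and

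$$
\tau\sum_{i:\,s_i>\delta}\mathbb E\,\xi_i\xi_i^H=A^{-1/2}\Big(\sum_{i:\,s_i>\delta}e^{t_i}B_i^HX_iB_i\Big)A^{-1/2}\preceq I .
$$

The theorem quoted above, applied to the vectors $\sqrt\tau\,\xi_i$, gives the required outcome. ∎

The next lemma avoids a family of planks while keeping a list of other linear forms small. Put

$$
\ell:=\lceil\log_2(8m)\rceil,\qquad R:=2000\,\ell^2 .
$$

**Lemma 6.** *Let $1/(15m)\le\tau\le1$ and $t:=\tau^{1/\beta}$. Let $\xi_1,\dots,\xi_m\in\mathbb F^n$ be unit vectors, and let $T\subseteq\{1,\dots,m\}$ satisfy $\tau\sum_{i\in T}\xi_i\xi_i^H\preceq4I$. For any scalars $\alpha_i\in\mathbb F$, there is an $x\in\mathbb F^n$ with*

$$
|\alpha_i+\xi_i^Hx|\ge t/2\quad(i\in T),\qquad|\xi_j^Hx|\le R\quad(1\le j\le m),\qquad\|x\|^2\le40R\tau m .
$$

**Proof.** Write $y_i:=\alpha_i+\xi_i^Hx$, and run the following random walk from $x=0$. Stop if $|\xi_j^Hx|>R$ for some $j$, or if $|y_i|\ge t/2$ for all $i\in T$. Otherwise, take the first $i\in T$ with $|y_i|<t/2$ and add $t\zeta\xi_i$ to $x$, using a fresh copy of $\zeta$. Call this an $i$-step, and let $N_i$ be the total number of $i$-steps. At all times, $|\xi_j^Hx|\le2R$ for all $j$.

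Condition on the history up to a time at which an $i$-step is about to be made. From then on, $|y_i|\le5R$. In the real case, $|y_i|$ is a submartingale, and each $i$-step raises it by at least $t/2$ in expectation. In the complex case, $\log_2\max\{|y_i|,t/2\}$ is a submartingale by subharmonicity, and by (12) each $i$-step raises it by at least 1 in expectation. So the expected number of $i$-steps from this time on is at most

$$
\Lambda:=\begin{cases}10R/t,&\mathbb F=\mathbb R,\\ \log_2(10R/t),&\mathbb F=\mathbb C.\end{cases}
$$

In both cases, $\Lambda\ge1$ and $t^2\Lambda\le10R\tau$. In the complex case, the second inequality uses $t\ge(15m)^{-1/2}$.

It follows that $\mathbb EN_i\le\Lambda$, so the walk stops almost surely. Its increments are orthogonal, and therefore the final point satisfies

$$
\mathbb E\|x\|^2=t^2\sum_i\mathbb EN_i\le10R\tau m .
$$

Thus $\|x\|^2\le40R\tau m$, except with probability at most $\frac14$.

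Applying Markov's inequality to successive blocks of $\lceil2\Lambda\rceil$ $i$-steps gives $\operatorname{Prob}(N_i>\ell\lceil2\Lambda\rceil)\le2^{-\ell}$. So, except with probability at most $\frac18$, all $N_i$ are at most $3\Lambda\ell$. On this event, for every $j$,

$$
Q_j:=t^2\sum_{i\in T}N_i|\xi_j^H\xi_i|^2\le\frac{12\,t^2\Lambda\ell}\tau\le120R\ell .
$$

Here $Q_j$ is the sum of the squared moduli of the increments of $\xi_j^Hx$, and each modulus is known before the step is taken. By Hoeffding's lemma, for each real $\lambda$ the running value of

$$
\exp\big(\lambda\operatorname{Re}(\xi_j^Hx)-\lambda^2Q_j/2\big)
$$

is a supermartingale. The same holds for the imaginary part. Optimizing over $\lambda$ gives, at the final point,

$$
\operatorname{Prob}\big(|\xi_j^Hx|>R,\ Q_j\le120R\ell\big)\le4\exp\Big(-\frac{(R/2)^2}{240R\ell}\Big)\le4e^{-2\ell}\le\frac1{16m}.
$$

The exceptional probabilities add up to at most $\frac14+\frac18+\frac1{16}<1$. Outside these events, the final point has $|\xi_j^Hx|\le R$ for all $j$, so the walk stopped because $|y_i|\ge t/2$ for all $i\in T$. ∎

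**Theorem 2.** *There is an absolute constant $C$ such that, for every instance of (1), with no restriction on the ranks, and for every $1\le k\le m$,*

$$
v_{\rm qp}\le C\ln^4(2m)\Big(\frac mk\Big)^{2/\beta}v_k^{\rm loc}\le C\ln^4(2m)\Big(\frac mk\Big)^{2/\beta}v_k^{\rm sos}.
$$

**Proof.** Set

$$
\tau:=\frac k{15m},\qquad t:=\tau^{1/\beta},\qquad\delta:=\frac1{4R},\qquad\kappa:=\frac{kR^2}4 .
$$

Take $A$, $g_i$ and $\xi_i$ from Lemma 5, and let $T:=\{i:s_i>\delta\}$. The left side of (7) is at most $k/2+2k/5<k$, so Lemma 2 provides a vector $z_0$.

For $i\in T$, put $\alpha_i:=g_i^HB_iz_0/s_i$. For $i\notin T$, put $g_i:=B_iz_0/\|B_iz_0\|$. The vector $A^{-1/2}B_i^Hg_i$ then has norm at most $\delta$, and we let $\xi_i$ be a unit vector of which it is a multiple.

Take $x$ from Lemma 6, and let $z:=z_0+A^{-1/2}x$. For $i\in T$,

$$
\|B_iz\|\ge|g_i^HB_iz|=s_i\,|\alpha_i+\xi_i^Hx|\ge\frac t{8R}.
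$$

For $i\notin T$,

$$
\|B_iz\|\ge|g_i^HB_iz|\ge\tfrac12-\delta R=\tfrac14 .
$$

Finally, $\|x\|^2\le40Rk/15\le\kappa$, so $\|z\|^2\le9\kappa$. Now (6) gives $v_{\rm qp}\le2304\,R^2t^{-2}\,v_k^{\rm loc}$. Since $R^2=O(\ln^4(2m))$, the first inequality follows. The second is Lemma 1. ∎

## 4 Tightness of the bounds

By (10), an instance with a large ratio at level $k$ must have dimension at least of order $k$. We build one from $O(k)$ two-dimensional pieces, each resembling the examples of [12] but with two openings left in it. A system of parity equations ties the pieces together.

We use the following result of Grigoriev [7] and Schoenebeck [16]. There is an absolute constant $C_0$ such that, for every integer $D\ge3$, there is a system of $p\le C_0D$ equations

$$
x_ax_bx_c=\epsilon_e,\qquad \epsilon_e\in\{\pm1\},
$$

where each equation $e$ involves three distinct variables $x_a,x_b,x_c$, with these two properties:

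- Every assignment of signs to the variables violates at least $p/3$ equations.
- There is a linear functional $\tilde L$ on the real functions of degree at most $2D$ on the cube of sign vectors such that $\tilde L(1)=1$, $\tilde L(q^2)\ge0$ for $\deg q\le D$, and $\tilde L\big(q\,(x_ax_bx_c-\epsilon_e)\big)=0$ for every equation and every $q$ of degree at most $2D-3$.

The two-dimensional pieces are provided by the next lemma.

**Lemma 7.** *Let $0<\varepsilon\le\frac1{10}$, and let $\mathcal A$ be a set of two integers in $[-3,3]$. There is a list of at most $2(9/\varepsilon)^\beta$ nonzero linear forms in $(y_0,y)\in\mathbb F^2$ with the following properties.*

*(a) If $y_0=1$ and $y\in\mathcal A$, then all the forms have modulus at least 1.*

*(b) If all the forms have modulus at least 1, then either $\max\{|y_0|,|y|\}\ge1/(10\varepsilon)$, or $y_0\ne0$ and $\operatorname{dist}(y/y_0,\mathcal A)<\frac15$.*

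**Proof.** Let $\mathcal G$ be a maximal $\varepsilon$-separated subset of $\{g\in\mathbb F:|g|\le4\}$. It is an $\varepsilon$-net of that set, and a volume comparison gives $|\mathcal G|\le(9/\varepsilon)^\beta$. Take the forms

$$
10(y-gy_0)\quad\big(g\in\mathcal G,\ \operatorname{dist}(g,\mathcal A)\ge\tfrac1{10}\big),\qquad\quad 10(y_0-gy/16)\quad(g\in\mathcal G).
$$

Part (a) is clear for the first kind of form. For the second kind, it follows from $|gy/16|\le\frac34$.

For (b), note that $(y_0,y)\ne0$. If $|y|>4|y_0|$, choose $g\in\mathcal G$ within $\varepsilon$ of $16y_0/y$. The corresponding form of the second kind gives $1\le10\varepsilon|y|$.

If $|y|\le4|y_0|$ and $\operatorname{dist}(y/y_0,\mathcal A)\ge\frac15$, choose $g\in\mathcal G$ within $\varepsilon$ of $y/y_0$. Then $\operatorname{dist}(g,\mathcal A)\ge\frac1{10}$, and the corresponding form of the first kind gives $1\le10\varepsilon|y_0|$. ∎

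**Theorem 3.** *There is an absolute constant $c>0$ such that, for either field and all $1\le k\le m$, some instance of (1) with $m$ constraints and $r=1$ satisfies*

$$
v_{\rm qp}\ge c\Big(\frac mk\Big)^{2/\beta}v_k^{\rm sos}.
$$

**Proof.** Take the parity system above with $D=3k+3$, so that $p\le6C_0k$. Let $x_1,\dots,x_N$ be the variables that occur in it. Put $\varepsilon:=9(8p/m)^{1/\beta}$. If $\varepsilon>\frac1{10}$, then $m/k$ is bounded by an absolute constant, and the claim follows from $v_{\rm qp}\ge v_k^{\rm sos}$. So assume that $\varepsilon\le\frac1{10}$.

*The instance.* The variables are $z=(z_0,z_1,\dots,z_N)\in\mathbb F^{N+1}$. For an equation $e$ on $x_a,x_b,x_c$, put

$$
Q_e(z):=|z_0|^2+|z_a|^2+|z_b|^2+|z_c|^2 .
$$

The objective is $Q:=\sum_eQ_e$. A diagonal change of variables turns $Q$ into $\|z\|^2$, and such a change preserves the degrees of polynomials.

For each equation $e$, apply Lemma 7 four times, always with $y_0=z_0$:

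- for $y=z_a$, $y=z_b$ and $y=z_c$, with $\mathcal A=\{\pm1\}$;
- for $y=z_a+z_b+z_c$, with $\mathcal A=\{3\epsilon_e,-\epsilon_e\}$.

Note that three signs have product $\epsilon_e$ exactly when their sum lies in $\{3\epsilon_e,-\epsilon_e\}$. Require every resulting form to have modulus at least 1. This gives at most $8p(9/\varepsilon)^\beta=m$ constraints of rank one. Repeat a constraint, if necessary, to obtain exactly $m$.

*The value of the QP.* Let $z$ be feasible. Let $x_a$ be the sign of $\operatorname{Re}(z_a/z_0)$, with an arbitrary choice when this number is zero or undefined.

Suppose that all four pairs belonging to an equation $e$ satisfy the second alternative of Lemma 7(b). Then the integer $x_a+x_b+x_c$ is within $\frac45$ of $\{3\epsilon_e,-\epsilon_e\}$, so $x$ satisfies $e$.

Hence, for at least $p/3$ equations, some pair satisfies the first alternative. Each such equation has $Q_e(z)\ge1/(300\varepsilon^2)$, because $|z_a+z_b+z_c|^2\le3Q_e(z)$. Therefore

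$$
v_{\rm qp}\ge\frac p{900\,\varepsilon^2}. \tag{14}
$$

*The value of the relaxation.* Substitute $z_0=1$ and $z_a=x_a$ for $1\le a\le N$. If constraint $i$ belongs to equation $e$, then $B_iz$ becomes a function of the three variables of $e$. For each of their eight assignments, choose one $u\in\mathcal U_i$ that attains the maximum in (3) for $y=B_iz$. Substitute for $\chi_{iu}$ the indicator that $u$ is chosen.

Every variable of (4) is now a function of degree at most 3 on the cube. Let $L$ be the composition of this substitution with $\tilde L$. It is defined up to degree $2k+2$, and it is nonnegative on squares. The equations of (4) hold identically on the cube, and so does $Q=4p$.

Any other inequality $g\ge0$ of (4) belongs to an equation $e$. After substitution, $g$ depends only on the three variables of $e$. By Lemma 7(a) and (3), it is nonnegative on the assignments that satisfy $e$. So we can write

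$$
g=q_1^2+q_2\,(x_ax_bx_c-\epsilon_e),
$$

where $q_1$ and $q_2$ are functions of those three variables. A polynomial of degree at most $k$ becomes a function $q$ of degree at most $3k$. Since $\deg(qq_1)\le D$ and $\deg(q^2q_2)\le2D-3$, we obtain

$$
\tilde L(q^2g)=\tilde L\big((qq_1)^2\big)\ge0 .
$$

Thus $L$ is a level-$k$ solution for $v=4p$. Together with (14), this gives

$$
\frac{v_{\rm qp}}{v_k^{\rm sos}}\ge\frac1{3600\,\varepsilon^2}\ge\frac1{3600\cdot81}\Big(\frac m{48C_0k}\Big)^{2/\beta}. \qquad\blacksquare
$$

Theorems 1 and 3 prove (2). By Lemma 1, they also prove (2) with $v_k^{\rm loc}$ in place of $v_k^{\rm sos}$.

## 5 Discussion

For constraints of bounded rank, passing to level $k$ has the same worst-case effect as dividing the number of constraints by $k$. The contrast between the real and complex cases found in [12] persists at every level. To guarantee a ratio $\alpha$, for $\alpha$ between a large constant and $m^{2/\beta}$, a level of order $m/\sqrt\alpha$ is necessary and sufficient in the real case. In the complex case, the corresponding order is $m/\alpha$.

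The result also gives convex restrictions a second use. One restriction of all $m$ constraints gives an upper bound on $v_{\rm qp}$. Many small restrictions, checked against each other, give a lower bound. For every fixed $r$ and $\varepsilon>0$, and all large $m$, polynomially many convex QPs give a lower bound within a factor $\varepsilon m^{2/\beta}$ of $v_{\rm qp}$. By the examples of [12], the basic SDP has no such guarantee when $\varepsilon$ is small. We have not optimized the constants, and we have not analyzed the cost of computing the vectors constructed in Section 3.

Two questions remain open. First, can the logarithmic factor in Theorem 2 be removed? Theorem 1 replaces it by $r^{2/\beta}$, but we have no example in which the rank matters.

Second, are the selector variables needed? Theorem 3 also holds for the SOS hierarchy in the variables $z$ alone, since that relaxation is weaker. Our upper bounds, however, use both the selectors and the constraint $\|z\|^2\le v$ in (4). We do not know whether they remain true when either is omitted.
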